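# A sharp limit on the uniform decay rate of a whirling elastic string under symmetric damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Kirchhoff string with fixed ends, free to move in both transverse directions, and ask how fast linear damping can remove its energy uniformly in the amplitude. The damping is any time-independent non-negative operator, bounded from $H_0^1$ to $H^{-1}$, that acts alike in the two directions. If it is symmetric, the exponential rate is at most $\kappa=2.547\ldots$ times the fundamental frequency, where $\kappa^6-30\kappa^4+192\kappa^2-256=0$. An explicit damping that couples two modes shows that this constant is sharp. The linear string is known to have no such limit, and we show that the nonlinear string has none if the damping may have a skew-symmetric part. The obstruction comes from whirling motions of large amplitude.

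## 1. Introduction

A wire that vibrates with large amplitude is stretched by its own motion, and it can whirl about its rest position. With a general linear damping force, its transverse deflection $\mathbf u=(u_1,u_2)$ obeys the vector form of Kirchhoff's equation (see Anand [1]),

$$\mathbf u_{tt}+B\mathbf u_t=\Big[a^2+b\int_0^l|\mathbf u_x|^2\,dx\Big]\mathbf u_{xx},\qquad 0<x<l, \tag{1}$$

$$\mathbf u(0,t)=\mathbf u(l,t)=0. \tag{2}$$

Here $a,b>0$, and $\omega=\pi a/l$ is the fundamental frequency of small vibrations.

For constant damping $B=2\delta$, Gorain and Bose [10] proved that the energy satisfies

$$E(t)\le Me^{-\mu t}E(0), \tag{3}$$

with $M$ and $\mu$ independent of the solution. Optimised over $\delta$, their rate is about $0.52\,\omega$. We determine how far this figure can be raised, either by better estimates or by better dampers.

For the linear string ($b=0$) the question has been much studied. Cox and Zuazua [5] identified the best rate with the spectral rate for viscous coefficients $\delta(x)$ of bounded variation. Cox and Overton [4] examined perturbations of critical damping. Castro and Cox [2] showed that the coefficients $\delta(x)=a/(x+\epsilon)$ give arbitrarily large rates as $\epsilon\to0$. Ghisi, Gobbino and Haraux [9] obtained arbitrarily large rates with time-dependent coefficients. Freitas and Lancaster [6] studied the best spectral rate for finitely many linear oscillators. For Kirchhoff equations, precise decay results such as [7, 8] describe individual solutions as $t\to\infty$. We know of no earlier limit on the rate in (3) that holds over all damping profiles.

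By a *damping* we mean a bounded real linear operator $B:H_0^1\to H^{-1}$, independent of time and applied to each component of $\mathbf u$, such that $\langle B\phi,\phi\rangle\ge0$ for real $\phi$. The symmetric dampings include all non-negative integrable viscous profiles, point dashpots, Kelvin–Voigt terms with bounded non-negative coefficient, and sums of these.

We prove that every symmetric damping has $\mu\le\kappa\omega$ in (3), and that $\kappa=2.547\ldots$ cannot be lowered. Two requirements conflict. A whirl of large amplitude decays quickly only if the first mode is heavily damped, and heavy damping of that mode slows down the small vibrations. Free whirls and their stability were studied by Caughey [3] and Marchionna [12]. Here we must follow a whirl through an unbounded number of revolutions while the damping couples it to all other modes.

## 2. Energy of the system

Rescaling $x$, $t$ and $\mathbf u$, we take $l=\pi$ and $a=b=1$. Rates and dampings are then measured in units of $\omega$. Put $z=u_1+iu_2$, $A=-\partial_x^2$, $V=H_0^1((0,\pi);\mathbb C)$ and $e_n=\sqrt{2/\pi}\sin nx$. We write $\|\cdot\|$ for the $L^2$ norm and $\|z\|_1=\|z_x\|$. The bracket $\langle\cdot,\cdot\rangle$ is the $L^2$ product, linear in its first argument, or its extension to $V'\times V$. With primes on functions denoting time derivatives, (1)–(2) become

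$$z''+Bz'+cAz=0,\qquad c=1+\|z\|_1^2. \tag{4}$$

A *solution* on $[0,T]$ is a function in $W^{1,\infty}(0,T;V)\cap W^{2,\infty}(0,T;L^2)$ that satisfies (4) in $V'$ almost everywhere. Its energy is

$$E=\tfrac12\|z'\|^2+\tfrac12\|z\|_1^2+\tfrac14\|z\|_1^4, \tag{5}$$

and pairing (4) with $z'$ gives

$$E'=-\operatorname{Re}\langle Bz',z'\rangle\le0. \tag{6}$$

The *uniform rate* $\mu(B)$ is the supremum of those $\mu\ge0$ for which (3) holds, with a single $M$, for all solutions on all intervals $[0,T]$.

The polynomial $2r^3-15r^2+24r-8$ decreases on $(1,4)$ and changes sign between $1.6$ and $1.65$. Let $\alpha_*^2$ be that root, so that

$$2\alpha_*^6-15\alpha_*^4+24\alpha_*^2-8=0,\qquad \alpha_*=1.2735\ldots. \tag{7}$$

Then $\kappa=2\alpha_*$ is the root in $(2,3)$ of the equation in the abstract. Let $B_*e_n=3e_n$ for $n\ge3$, and let $B_*$ act on $e_1,e_2$ by the matrix

$$\begin{pmatrix}\frac32\alpha_*&\nu\\ \nu&\frac32\alpha_*+4\alpha_*^{-3}\end{pmatrix}\approx\begin{pmatrix}1.910&0.290\\0.290&3.847\end{pmatrix},\qquad \nu=\sqrt{5-\tfrac34\alpha_*^2-6\alpha_*^{-2}}. \tag{8}$$

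The number $\nu$ is real because $3r^2-20r+24<0$ on $[1.6,2]$.

**Theorem 1.** *Every symmetric damping satisfies $\mu(B)\le\kappa$, and $\mu(B_*)=\kappa$. In the original units, the largest uniform rate of (1)–(2) over all symmetric dampings is therefore $\kappa\pi a/l$.*

The proof compares $\mu(B)$ with two linear quantities. Put

$$P(\lambda)=\lambda^2-\lambda B+A:V\to V'.$$

Call $\lambda$ *singular* if there are $x_j$ with $\|x_j\|_1=1$ and $P(\lambda)x_j\to0$ in $V'$. Define

$$\alpha(B)=\inf\{\operatorname{Re}\lambda:\lambda\text{ singular}\},\qquad \beta_n=\langle Be_n,e_n\rangle,\qquad \beta(B)=\inf_n\beta_n,$$

with $\inf\emptyset=\infty$.

We say that $B$ has *finite type* if $B=B_0\oplus\beta_\infty I$, where $\beta_\infty>0$ and $B_0$ is a real matrix on finitely many modes $e_1,\dots,e_m$ with positive definite symmetric part. In that case $P(\lambda)-A:V\to V'$ is compact, so $\lambda$ is singular exactly when $P(\lambda)$ has a non-trivial kernel.

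**Theorem 2.** *Let*

$$\bar\mu(B)=\min\{2\alpha(B),\ \tfrac43\beta(B)\}. \tag{9}$$

*(i) If $B$ is symmetric, then $\mu(B)\le\bar\mu(B)$.*

*(ii) If $B$ has finite type, symmetric or not, then $\mu(B)\ge\bar\mu(B)$.*

The skew-symmetric part of $B$ is a gyroscopic force and contributes nothing to (6). It can nevertheless remove the limit.

**Theorem 3.** *For every $\gamma>0$ there is a damping of finite type, in general not symmetric, with $\mu(B)\ge\gamma$.*

## 3. Whirling motion of large amplitude

We prove Theorem 2(i). The inequality $\mu(B)\le2\alpha(B)$ follows by letting the amplitude tend to zero, as shown in the Appendix. The other inequality comes from the following lower bound on the energy.

**Proposition.** *Let $B$ be a symmetric damping, $n\ge1$ and $T>0$. For all large $R$ there is a solution on $[0,T]$ such that, uniformly on this interval,*

$$E(t)=\tfrac34R^4e^{-4\beta_nt/3}+O(R^3). \tag{10}$$

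Indeed, inserting (10) in (3) and letting $R\to\infty$ gives $e^{-4\beta_nT/3}\le Me^{-\mu T}$ for every $T$. Hence $\mu\le\frac43\beta_n$.

To prove the proposition, we work with the Galerkin system on $e_1,\dots,e_N$, where $N\ge n$, and write $B$ also for its compression to this space. Galerkin solutions are global by (6). Constants below depend on $B$, $n$ and $T$, but not on $N$ or $R$.

### 3.1 Choice of data

Let $Q$ be the orthogonal projection that removes the mode $e_n$. Put

$$g=QBe_n,\qquad h=(A-n^2)^{-1}g,\qquad h\perp e_n.$$

These vectors are real. Also $\|h\|_1\le C$, since $k^2\le C|k^2-n^2|$ for $k\ne n$. Write $z=pe_n+y$ with $y=Qz$, and take

$$np(0)=\sqrt{R^2-1-\|h\|_1^2},\quad p'(0)=iR^2,\quad y(0)=-ih,\quad y'(0)=0. \tag{11}$$

Then $c(0)=R^2$ and $E(0)\le R^4$. By (6), $|p|\le CR$, $|p'|\le CR^2$ and $c\le CR^2$ at all times.

### 3.2 Distance from a circular motion

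Set

$$\rho=Re^{-\beta_nt/3},\qquad \xi=p'-in\rho p,\qquad w=\xi e_n+y',\qquad L=\operatorname{Im}(\bar pp').$$

We use the energy–momentum functional familiar from the theory of relative equilibria [11], with the time-dependent angular velocity $n\rho$. Expanding the squares shows that

$$X:=E-n\rho L+\tfrac14(\rho^2-1)^2=\tfrac12\|w\|^2+\tfrac12\rho^2\|y\|_1^2+\tfrac14(c-\rho^2)^2. \tag{12}$$

By (11), $X(0)\le CR^2$.

Let $J=n\rho\operatorname{Im}(\bar p\xi)$. From (4) and the definitions,

$$E'-n\rho L'=-\operatorname{Re}\langle Bz',w\rangle=-\langle Bw,w\rangle-\beta_nJ-\operatorname{Re}\langle y',in\rho pg\rangle,$$

$$n\rho L=\rho^2(c-1-\|y\|_1^2)+J.$$

Since $\rho'=-\beta_n\rho/3$, it follows that

$$X'=-\langle Bw,w\rangle-\frac{\beta_n}3\rho^2\|y\|_1^2+\frac{\beta_n}3\big[\rho^2(c-\rho^2)-2J\big]-\operatorname{Re}\langle y',in\rho pg\rangle. \tag{13}$$

The last two terms have size $R^2\sqrt X$, which is too large for Gronwall's lemma. We cancel them by means of

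$$G_1=\operatorname{Re}(\bar pp')=\operatorname{Re}(\bar p\xi),\qquad G_2=\operatorname{Re}\big[n^2\langle y',ph\rangle-\langle Ay,in\rho ph\rangle\big].$$

By (12), $|G_1|+|G_2|\le CR\sqrt X$.

The equation for $p$ gives

$$G_1'=|\xi|^2+2J-(c-\rho^2)n^2|p|^2-\operatorname{Re}\langle Bw,pe_n\rangle.$$

Here $n^2|p|^2=\rho^2+(c-\rho^2)-1-\|y\|_1^2$ and $|c-\rho^2|\le CR^2$. Therefore

$$G_1'=2J-\rho^2(c-\rho^2)-\operatorname{Re}\langle Bw,pe_n\rangle+O(X+R^2). \tag{14}$$

For $G_2$ we use $y''=-cAy-QBz'$ and $(A-n^2)h=g$. Because $\langle g,h\rangle$ is real, $\operatorname{Re}\langle Bz',ph\rangle=\operatorname{Re}\langle Bw,ph\rangle$. We obtain

$$\begin{aligned}G_2'={}&-\operatorname{Re}\langle y',in\rho pg\rangle-n^2\operatorname{Re}\langle Bw,ph\rangle\\&+\operatorname{Re}\big[n^2\langle y',\xi h\rangle-n^2(c-\rho^2)\langle Ay,ph\rangle-\langle Ay,in(\rho'p+\rho\xi)h\rangle\big].\end{aligned} \tag{15}$$

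The second line is $O(X+R^2)$, since $\|y\|_1\le C\sqrt X/R$.

Put $Y=X+\frac13\beta_nG_1-G_2$ and $\psi=p(n^2h-\frac13\beta_ne_n)$. Combining (13)–(15),

$$Y'\le-\langle Bw,w\rangle+\operatorname{Re}\langle Bw,\psi\rangle+C(X+R^2).$$

The first two terms add up to at most $\frac14\langle B\psi,\psi\rangle\le CR^2$. Moreover $X\le2Y+CR^2$ and $Y(0)\le CR^2$. Gronwall's lemma now gives $X\le CR^2$ on $[0,T]$, that is,

$$\|w\|\le CR,\qquad \|y\|_1\le C,\qquad |c-\rho^2|\le CR. \tag{16}$$

Hence $n|p|=\rho+O(1)$ and $\|z'\|=\rho^2+O(R)$. This proves (10) for the Galerkin solutions.

### 3.3 Regularity of the motion

To pass to the limit we need one more derivative. Dividing (4) by $c$ and differentiating gives

$$(z''/c)'+B(z'/c)'+Az'=0. \tag{17}$$

Put $\eta=y'-n^2ph$. Then

$$(z'/c)'=\frac{\eta'}c-n^2pe_n+f,\qquad f=\frac{n^2p'h-\langle Bz',e_n\rangle e_n}{c}-\frac{c'z'}{c^2}.$$

In particular $(p'/c)'=-n^2p+\langle f,e_n\rangle$. Apply $Q$ to (17). The terms proportional to $p$ sum to $n^2p(Ah-n^2h-g)=0$, which leaves

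$$(\eta'/c)'+c^{-1}QB\eta'+A\eta=-QBf-n^2\langle f,e_n\rangle h.$$

Let $F=\|\eta'\|^2/c+\|\eta\|_1^2$. Pairing with $\eta'$ and using Young's inequality, we get

$$\begin{aligned}F'&=\frac{c'}{c^2}\|\eta'\|^2-\frac2c\langle B\eta',\eta'\rangle-2\operatorname{Re}\big\langle Bf+n^2\langle f,e_n\rangle h,\eta'\big\rangle\\&\le(1+|c'|/c)F+Cc\|f\|_1^2.\end{aligned} \tag{18}$$

The data (11) give $y''(0)=iR^2(Ah-g)=n^2p'(0)h$. Thus $\eta'(0)=0$ and $F(0)\le CR^2$.

As long as $F\le R^4$, we have $\|z'\|_1\le CR^2$. By (16), $c\ge R^2/C$ and

$$|c'|\le2n^2|p||\xi|+2\|y\|_1\|y'\|_1\le CR^2.$$

So $\|f\|_1\le C$, and (18) gives $F'\le C(F+R^2)$. Hence $F\le CR^2$. For large $R$ the value $R^4$ is therefore never reached on $[0,T]$.

For fixed large $R$, this bounds $\|z'\|_1$ and $\|z''\|$ independently of $N$. Lemma A of the Appendix yields a solution of (4) that satisfies (10). The proposition is proved.

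## 4. Uniform decay estimate

We prove Theorem 2(ii). Let $B$ have finite type and fix $0<\mu<\bar\mu(B)$. We use a separate Lyapunov functional in each of three ranges of energy. All constants are independent of the solution.

*Large energy.* Let $S_{jk}$ be the matrix of the symmetric part of $B$, and write $z=\sum z_ke_k$. Define the finite sum

$$G=\sum_{j\ne k}\frac{2k^2S_{jk}}{k^2-j^2}\operatorname{Re}(z_j'\bar z_k).$$

When we differentiate and use (4), the terms containing $c$ cancel, because $j^2k^2S_{jk}/(k^2-j^2)$ is antisymmetric. Since $\|z\|\|z'\|\le CE^{3/4}$, symmetrising what remains gives

$$G'=\sum_{j\ne k}S_{jk}\operatorname{Re}(z_j'\bar z_k')+O(E^{3/4}).$$

With $\beta=\beta(B)$, put $\Psi=E+G+\frac13\beta\operatorname{Re}\langle z,z'\rangle$. Then $\Psi=E+O(E^{3/4})$, and for $E\ge1$,

$$\Psi'\le-\beta\|z'\|^2+\frac\beta3\big(\|z'\|^2-\|z\|_1^2-\|z\|_1^4\big)+CE^{3/4}\le-\frac43\beta E+CE^{3/4}.$$

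Hence there is $E_+$ such that $\Psi$ is comparable to $E$ and $\Psi'\le-\mu\Psi$ whenever $E\ge E_+$.

*Small energy.* Enlarge $m$ so that $m\ge\beta_\infty$. The mode $e_{m+1}$ shows that $2\alpha(B)\le\beta_\infty$. Choose $\mu<\mu_1<\mu_2<2\alpha(B)$, and split $z=v+y$, where $v$ consists of the first $m$ modes.

By Lyapunov's theorem for matrices, there is a positive definite quadratic form $U$ in $(v,v')$ with $U'\le-\mu_2U$ along $v''+B_0v'+Av=0$. Along (4) the additional force is $-\|z\|_1^2Av$, so

$$U'\le-\mu_2U+CE^2.$$

The functional $W=E+\frac12\beta_\infty\operatorname{Re}\langle y,y'\rangle$ lies between $E/2$ and $3E/2$, and

$$W'\le-\tfrac12\beta_\infty\big(\|y'\|^2+\|y\|_1^2+\beta_\infty\operatorname{Re}\langle y,y'\rangle\big)\le-\beta_\infty W+CU+CE^2.$$

For a large constant $C_1$, the sum $\Phi=W+C_1U$ is comparable to $E$ and satisfies $\Phi'\le-\mu_1\Phi+CE^2$. Thus there is $E_-\in(0,E_+)$ such that $\Phi'\le-\mu\Phi$ whenever $E\le E_-$.

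*Intermediate energy.* Here the perturbed energy method of [10] suffices. The symmetric part of $B$ is bounded below by some $s_0>0$, and $B$ is bounded on $L^2$. For small $\epsilon>0$,

$$\big(E+\epsilon\operatorname{Re}\langle z,z'\rangle\big)'\le-(s_0-C\epsilon)\|z'\|^2-\tfrac\epsilon2\|z\|_1^2-\epsilon\|z\|_1^4\le-\epsilon E.$$

Since $|\langle z,z'\rangle|\le E$, the time spent in $E_-\le E\le E_+$ is at most $2E_+/(\epsilon E_-)$.

As $E$ is non-increasing, the three ranges occupy at most three consecutive time intervals. On each of them, $E(t)\le Ce^{-\mu(t-s)}E(s)$ for $s\le t$. Multiplying these estimates gives (3) and proves Theorem 2(ii).

## 5. The limiting rate

We now prove Theorem 1. Suppose that $B$ is symmetric and $\mu(B)>2\alpha_*$. By Theorem 2(i),

$$\alpha(B)>\alpha_*,\qquad \beta_1>\tfrac32\alpha_*. \tag{19}$$

We shall contradict the first inequality by finding a singular $\lambda$ with $|\lambda|<\alpha_*$.

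*Real values of $\lambda$.* For real $s$, the number $\inf_{\|x\|_1=1}\langle P(s)x,x\rangle$ is continuous in $s$ and positive for $s\le0$. If it vanishes, the Cauchy–Schwarz inequality for the non-negative form $P(s)$, applied to a minimising sequence, shows that $s$ is singular. By (19), $P(s)$ is therefore coercive on $V$ for all $s\le\alpha_*$. Taking $s=1$ and $x=e_1$ gives $\beta_1<2$.

Let $Q$ remove the mode $e_1$. For $0\le\theta\le1$, let $B_\theta$ be obtained from $B$ by multiplying the couplings between $e_1$ and the other modes by $\theta$. Define $P_\theta$ accordingly. Since $B_\theta$ is a convex combination of $B$ and $(I-2Q)B(I-2Q)$, the operator $P_\theta(s)$ is also coercive for $s\le\alpha_*$.

*A circle free of eigenvalues.* We claim that $P_\theta(\lambda)$ is injective when $|\lambda|=\alpha_*$. Only non-real $\lambda$ need be considered. Suppose that $P_\theta(\lambda)x=0$ with $\|x\|=1$, and put $x_1=\langle x,e_1\rangle$ and $K=P_\theta(\alpha_*)$.

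The real monic quadratic $s\mapsto\langle P_\theta(s)x,x\rangle$ has the roots $\lambda$ and $\bar\lambda$. Hence

$$\|x\|_1^2=\alpha_*^2,\qquad \langle Kx,x\rangle=|\alpha_*-\lambda|^2.$$

As $\|x\|_1^2\ge|x_1|^2+4(1-|x_1|^2)$, the first identity gives

$$|x_1|^2\ge(4-\alpha_*^2)/3.$$

The $e_1$ component of $P_\theta(\lambda)x=0$ reads $\langle B_\theta x,e_1\rangle=(\lambda+\lambda^{-1})x_1$. Consequently

$$\langle Kx,e_1\rangle=(\alpha_*-\lambda)(\alpha_*-\lambda^{-1})x_1.$$

The Cauchy–Schwarz inequality for $K$ now yields

$$\begin{aligned}1+\alpha_*^2-\alpha_*\beta_1=\langle Ke_1,e_1\rangle&\ge|\alpha_*-\lambda^{-1}|^2|x_1|^2\\&\ge\frac{(\alpha_*-\alpha_*^{-1})^2(4-\alpha_*^2)}3=1-\frac{\alpha_*^2}2.\end{aligned} \tag{20}$$

The last equality is (7). Thus $\beta_1\le\frac32\alpha_*$, contrary to (19), and the claim follows.

*An eigenvalue inside the circle.* Let $P_\perp(\lambda)$ be the compression of $P(\lambda)$ to $QV$. For $y\in QV$ and non-real $\lambda$ with $|\lambda|<2$,

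$$\big|\operatorname{Im}\big(\lambda^{-1}\langle P(\lambda)y,y\rangle\big)\big|\ge|\operatorname{Im}\lambda|\,\big(|\lambda|^{-2}-\tfrac14\big)\|y\|_1^2.$$

Together with coercivity for real $\lambda$, the Lax–Milgram lemma shows that $P_\perp(\lambda)$ is invertible for $|\lambda|\le\alpha_*$. With $g=QBe_1$, the function

$$\phi_\theta(\lambda)=\lambda^2-\beta_1\lambda+1-\theta^2\lambda^2\langle BP_\perp(\lambda)^{-1}g,e_1\rangle$$

is therefore holomorphic near that closed disc. It satisfies

$$P_\theta(\lambda)\big(e_1+\theta\lambda P_\perp(\lambda)^{-1}g\big)=\phi_\theta(\lambda)e_1.$$

By the claim, no $\phi_\theta$ vanishes on $|\lambda|=\alpha_*$. Since $0\le\beta_1<2$, the function $\phi_0$ has two zeros of modulus $1<\alpha_*$. By the argument principle, $\phi_1$ also has two zeros in the disc. They are singular for $P$, contradicting (19). Hence $\mu(B)\le\kappa$.

*The extremal damping.* The matrix (8) has positive trace and determinant $3\alpha_*^2+12\alpha_*^{-2}-5>0$. So $B_*$ is a symmetric damping of finite type. On the first two modes, $P(\lambda)$ has determinant

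$$\lambda^4-(3\alpha_*+4\alpha_*^{-3})\lambda^3+(3\alpha_*^2+12\alpha_*^{-2})\lambda^2-\big(\tfrac{15}2\alpha_*+4\alpha_*^{-3}\big)\lambda+4.$$

By (7) this equals

$$(\lambda-\alpha_*)^3(\lambda-4\alpha_*^{-3}).$$

As in the linear problems of [4, 6], the optimum occurs at a multiple root. We have $4\alpha_*^{-3}>\alpha_*$, and all remaining modes give $\operatorname{Re}\lambda=\frac32>\alpha_*$. Thus $\alpha(B_*)=\alpha_*$ and $\beta(B_*)=\frac32\alpha_*$. Theorem 2 gives $\mu(B_*)=2\alpha_*=\kappa$, which completes the proof of Theorem 1.

*Remark.* In the original units, Theorem 2 gives the exact uniform rate for constant damping:

$$\mu(2\delta)=\begin{cases}2\delta,&\delta\le\omega,\\ 2\big(\delta-\sqrt{\delta^2-\omega^2}\big),&\delta\ge\omega.\end{cases}$$

The figure $0.52\,\omega$ of [10] can thus be raised to any number below $2\omega$ with constant damping, and to any number below $\kappa\omega$ with symmetric damping.

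For the Castro–Cox profiles $\delta(x)=a/(x+\epsilon)$, whose linear rates are unbounded, Theorem 2(i) gives

$$\mu\le\frac{16\,\omega}{3\pi}\int_0^\pi\frac{\sin^2x}{x}\,dx<2.07\,\omega$$

for every $\epsilon>0$. None of these numbers depends on $b$, provided that $b>0$.

## 6. Effect of gyroscopic forces

We prove Theorem 3, again in normalised units. By Theorem 2(ii), it suffices to find $B$ of finite type with symmetric part at least $\gamma I$ and with $\alpha(B)\ge\gamma/2$. Multiplication by $\gamma$ already has these properties on the modes $k\ge\gamma/2$. We shall couple each remaining mode to its own block of high modes. Fix $k<\gamma/2$ and write $s=-\lambda$.

*A suitable impedance.* Regard

$$f=\frac{(s+\gamma)^2}{s^2+2\gamma s+k^2}$$

as a function of $\tau=(s-\gamma)/(s+\gamma)$. It is holomorphic and has no zeros near the closed disc $|\tau|\le1$, which corresponds to $\operatorname{Re}s\ge0$ together with $\infty$.

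Write $f=\ell+(1-\tau^2)r$, where $\ell$ is the affine function of $\tau$ that agrees with $f$ at $\pm1$. Let $r_j$ be the $j$th Taylor polynomial of $r$ at $0$, and put

$$f_j=\ell+(1-\tau^2)r_j,\qquad Z=2\gamma+\frac{4\gamma(r-r_j)}{ff_j}.$$

Fix $j$ so large that $Z$ has no poles, and $\operatorname{Re}Z>\gamma$, on the closed disc. Then $Z$ is a real rational function of $s$. Since $1-\tau^2=4\gamma s/(s+\gamma)^2$,

$$s^2+sZ(s)+k^2=(s+\gamma)^2/f_j. \tag{21}$$

As $f_j$ is a polynomial in $\tau$, the only finite zero of (21) is $s=-\gamma$.

We use the strict Kalman–Yakubovich–Popov lemma [13] in the following form, obtained by choosing coordinates in which the storage matrix is the identity. *Let a real rational function of $\zeta$ have no poles, and positive real part, on $\{\operatorname{Re}\zeta\ge0\}\cup\{\infty\}$. Then it has a real minimal realisation $d-q^{\mathsf T}(\zeta+D)^{-1}p$ for which*

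$$\Gamma=\begin{pmatrix}d&q^{\mathsf T}\\p&D\end{pmatrix}$$

*has positive definite symmetric part.*

Apply this to $Z(1/\zeta)-\gamma$, and let $m$ be the order of $D$. Then

$$\Delta(s):=\det\begin{pmatrix}s^2+(\gamma+d)s+k^2&sq^{\mathsf T}\\sp&I+sD\end{pmatrix}=\det(I+sD)\,\big(s^2+sZ(s)+k^2\big).$$

By minimality, the zeros of $\det(I+sD)$ are the poles of $Z$, with the same orders, and none is at $0$. So $\Delta$ does not vanish at these points. By (21), it vanishes only at $-\gamma$.

*Realisation on the string.* On the modes $e_k,e_{N+1},\dots,e_{N+m}$, where $N>\gamma$, define

$$B_N=\gamma I+\Lambda\Gamma\Lambda,\qquad \Lambda=\operatorname{diag}(1,N+1,\dots,N+m).$$

There is $\epsilon>0$, independent of $N$, such that

$$\operatorname{Re}\langle B_Nx,x\rangle\ge\gamma\|x\|^2+\epsilon\|x\|_1^2. \tag{22}$$

Suppose that $(s^2+sB_N+A)x=0$ with $x\ne0$ and $\operatorname{Re}s\ge-\gamma/2$. Then $s\ne0$ and

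$$\operatorname{Re}\langle B_Nx,x\rangle=-\operatorname{Re}s\,\big(\|x\|^2+|s|^{-2}\|x\|_1^2\big).$$

With (22), this forces $|s|^2\le\gamma/(2\epsilon)$. But the determinant of $\Lambda^{-1}(s^2+sB_N+A)\Lambda^{-1}$ tends to $\Delta(s)$ locally uniformly as $N\to\infty$. Hence no such $s$ exists for large $N$.

Carry out this construction for each $k<\gamma/2$, using disjoint blocks of high modes, and let $B=\gamma$ on all other modes. This operator has the required properties, and Theorem 3 follows.

## 7. Conclusion

For a Kirchhoff string that is free to whirl, the best uniform decay rate over symmetric dampings is exactly $\kappa\pi a/l$. The limit disappears if the string is linearised, or if gyroscopic couplings between the modes are admitted.

The extremal damping is nonlocal. Among viscous profiles $\delta(x)\ge0$, our results place the supremum of the uniform rates between $2\pi a/l$ and $\kappa\pi a/l$, but do not determine it. The proof of the limit uses whirling motions and equal damping in the two transverse directions. It does not cover a string constrained to a plane, or damping that depends on direction.

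## Appendix

We supply the two limiting arguments used in Section 3. In both, $B$ is a symmetric damping.

**Lemma A.** *Let Galerkin solutions $z^N$ be bounded in $W^{1,\infty}(0,T;V)\cap W^{2,\infty}(0,T;L^2)$, and let $z^N(0)$ converge in $V$. Then a subsequence converges in $C([0,T];V)\cap C^1([0,T];L^2)$ to a solution of (4).*

*Proof.* By the Arzelà–Ascoli theorem, along a subsequence $z^N\to z$ in $C^1([0,T];L^2)$ and $c^N=1+\|z^N\|_1^2\to c$ uniformly. We also have weak-star convergence in the stated spaces, and weak convergence in $V$ at each time. Thus $z''+Bz'+cAz=0$, with $c$ still to be identified.

Pairing the Galerkin equation with $z^N$ gives

$$\int_0^Tc^N\|z^N\|_1^2\,dt+\tfrac12\langle Bz^N,z^N\rangle(T)=\tfrac12\langle Bz^N,z^N\rangle(0)-\operatorname{Re}\int_0^T\langle(z^N)'',z^N\rangle\,dt.$$

The same identity holds for $z$ and $c$, and the right side converges to its counterpart. Both terms on the left are lower semicontinuous, so each of them converges. Hence $z^N\to z$ strongly in $L^2(0,T;V)$. The common Lipschitz bound makes this convergence uniform in time, and so $c=1+\|z\|_1^2$. ∎

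**Lemma B.** *We have $\mu(B)\le2\alpha(B)$.*

*Proof.* By the Lax–Milgram and Lumer–Phillips theorems, the operator

$$\mathcal A(v_0,v_1)=(v_1,-Av_0-Bv_1)$$

generates a contraction semigroup on $V\times L^2$. Its domain consists of the pairs in $V\times V$ for which $f=Av_0+Bv_1\in L^2$.

Fix such a pair and $T>0$. Let $\Pi_N$ project onto the first $N$ modes, and put

$$v_1^N=\Pi_Nv_1,\qquad v_0^N=A^{-1}\Pi_N(f-Bv_1^N).$$

These converge in $V$ to $v_1$ and $v_0$. Take the Galerkin data $z(0)=\epsilon v_0^N$ and $z'(0)=\epsilon c(0)v_1^N$, so that $z''(0)=-\epsilon c(0)\Pi_Nf$.

For $F=\|z''\|^2/c+\|z'\|_1^2$, equation (17) gives

$$F'=\frac{c'}{c^2}\|z''\|^2-\frac2c\langle Bz'',z''\rangle+\frac{2c'}{c^2}\operatorname{Re}\langle Bz',z''\rangle\le C(|c'|+|c'|^2)F.$$

By (6), $|c'|\le C\epsilon\sqrt F$. Since $F(0)\le C\epsilon^2$, we get $F\le C\epsilon^2$ on $[0,T]$ for small $\epsilon$, uniformly in $N$. Lemma A provides solutions $z_\epsilon$ with the same bound.

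Along a sequence $\epsilon\to0$, the functions $z_\epsilon/\epsilon$ converge in $C^1([0,T];L^2)$ and weakly in $V$ at each time. The limit solves the linear equation with data $(v_0,v_1)$. By the linear energy identity, it is the semigroup orbit. If (3) holds, lower semicontinuity and the density of the domain give

$$\|e^{T\mathcal A}\|^2\le Me^{-\mu T}\qquad\text{for all }T>0.$$

The spectrum of $\mathcal A$ therefore lies in $\operatorname{Re}s\le-\mu/2$.

Finally, let $\lambda$ be singular, with $\|x_j\|_1=1$ and $f_j=P(\lambda)x_j\to0$ in $V'$. The vectors $U_j=(x_j-A^{-1}f_j,-\lambda x_j)$ belong to the domain of $\mathcal A$, satisfy $\liminf\|U_j\|\ge1$, and obey

$$(\mathcal A+\lambda)U_j=(-\lambda A^{-1}f_j,0)\to0.$$

So $-\lambda$ is in the spectrum of $\mathcal A$, and $\operatorname{Re}\lambda\ge\mu/2$. ∎
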